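# Differentially Transcendental Moments of Scalar Polynomial SDEs with Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a polynomial stochastic differential equation (SDE) have exact formulas when the moment equations close, as they do for the pro-solvable SDEs of Feng, An, Zhan and Xu. When they do not close, a moment could still have a closed form of another kind. We study this possibility for scalar polynomial SDEs with nowhere vanishing noise, finite moments and a deterministic initial state. We prove that, unless the SDE is pro-solvable, one of its first $d-1$ moments satisfies no algebraic differential equation in time, where $d$ is the degree of the drift. For additive noise and nonlinear drift, the same holds for the expectation of every nonconstant polynomial, except when a reflection symmetry makes that expectation constant. This covers every moment of the double-well model, for all parameters with nonzero noise and all deterministic initial states.

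## 1 Introduction

Closed-form moments turn questions about a stochastic system into questions about known functions of time. Feng, An, Zhan and Xu [1] call an SDE *moment-solvable* if all its moments are explicit functions. They give a procedure that searches for a finite linear ODE system containing a target moment, and prove that it terminates on a block-triangular class, the *pro-solvable* SDEs. They also observe that it diverges on the double-well model
$$dX_t=(\alpha X_t-X_t^3)\,dt+\sigma\,dW_t .$$

Divergence of the procedure does not show that an SDE fails to be moment-solvable. The procedure also diverges for $\sigma=0$, where every moment is elementary. We therefore ask: *when the procedure diverges, can the moment still be explicit?*

We read "explicit" generously, as *differentially algebraic*. This class contains the elementary, hypergeometric, elliptic, theta and Painlevé functions. It is closed under field operations, composition, inversion and antiderivatives. It also contains the output of every finite moment closure with rational right-hand side, linear or not.

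Our results concern scalar polynomial SDEs with nowhere vanishing noise, finite moments and a deterministic initial state.

- We show that, outside the pro-solvable class, a differentially algebraic moment must have exponentially small spectral coefficients. (Sect. 3)
- We prove that all moments are differentially algebraic if and only if the SDE is pro-solvable. (Sect. 4.1)
- For additive noise, we determine exactly which individual moments are differentially algebraic. (Sect. 4.2)
- We apply this to the double-well model, and show that the equivalence fails without noise, for random initial states, and in dimension two. (Sect. 5)

**Related work.** Exact linear moment equations are studied in [1] and in the theory of polynomial processes [2,3]. Approximate closures are surveyed in [4]. The nearest impossibility results we know concern other objects: the cubic sensor has no finite-dimensional filter [5], and implied volatility is not D-finite [6].

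Most proofs of differential transcendence use a functional equation [7,8], and none is available here. Ostrowski [9] proved that the exponents of a differentially algebraic Dirichlet series lie in a finitely generated group. Applying this would require arithmetic information about eigenvalues. The gap theorem of Lipshitz and Rubel [10] needs exponents of superpolynomial growth, whereas ours grow polynomially. We start from Ostrowski's coefficient recursion, but use it to estimate the size of the coefficients. Sect. 4.2 also uses the classical idea of rotating a Schrödinger equation in the complex plane [11].

## 2 Problem Formulation

**Scalar polynomial SDEs.** Consider
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R, \tag{1}$$
where $b$ is a real polynomial, $\sigma$ is a row vector of real polynomials, and $W$ is a Wiener process of matching dimension. Put $a=\frac12\sigma\sigma^\top$, $d=\deg b$ and $2s=\deg a$. The generator is $\mathcal Ag=ag''+bg'$. We assume throughout:

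- **(A1)** $a(x)>0$ for all real $x$.
- **(A2)** The solution does not explode, and $\sup_{t\le T}\mathbb E|X_t|^n<\infty$ for all $n$ and $T$.

We write $m_n(t)=\mathbb E[X_t^n]$. In dimension one, pro-solvable means that $b$ and $\sigma$ are affine. Each $m_n$ is then an exponential polynomial [1].

**Definition 1.** A function $u$ analytic on $(0,\infty)$ is *differentially algebraic* (DA) if $P(t,u,u',\dots,u^{(r)})=0$ for some nonzero complex polynomial $P$. Otherwise it is *differentially transcendental*.

By analyticity, it suffices that the equation hold on some interval. Equivalently, $\mathbb C(t,u,u',\dots)$ has finite transcendence degree over $\mathbb C$. Hence $P$ can be chosen independent of $t$. Also, every component of a solution of a finite rational ODE system is DA.

> **Closed-Form Problem.** Given (1) and a real polynomial $f$, determine whether $t\mapsto\mathbb E[f(X_t)]$ is differentially algebraic.

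Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on the spectral variables $k$, $\lambda$ and $z$.

**Lemma 1.** *If (1) is not pro-solvable, then $d$ is odd, $d\ge\max(3,2s+1)$, and the leading coefficient of $b$ is negative.*

*Proof.* Suppose otherwise. Then either $s\ge2$ and $d\le 2s-1$, or, after a reflection if necessary, $b(x)\ge cx^2$ for large $x>0$. In both cases, for large $n$ and $R$, the function $g=(x-R)_+^n$ satisfies
$$\mathcal Ag=n(x-R)_+^{n-2}\big((n-1)a+(x-R)b\big)\ge c\,g^{1+1/n}.$$
By (A2), Dynkin's formula and Jensen's inequality, $v(t)=\mathbb E[g(X_t)]$ satisfies $v'\ge cv^{1+1/n}$. By (A1), $v(t)>0$ for some $t$. So $v$ blows up in finite time, contradicting (A2). ∎

Conversely, these conditions on $b$ imply (A2), since each $\mathcal Ax^{2n}$ is then bounded above.

## 3 Reduction of the Closed-Form Problem to Spectral Coefficients

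In this section and in the lemmas of Sect. 4, the SDE is not pro-solvable. We translate it so that $x_0=0$.

Let $\rho\propto a^{-1}\exp\int_0^x b/a$ be the invariant probability density, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\rho)$. Then $(a\rho)'=b\rho$ and $\mathcal Ag=\rho^{-1}(a\rho g')'$. Lemma 1 gives $\rho=O(e^{-cx^2})$ and $\int_x^\infty\rho\le a(x)\rho(x)/|b(x)|$ for large $x$, and similarly at $-\infty$. Since $1/|b|$ is integrable at infinity, both ends are entrance boundaries. They are also limit point, because $\int_0^x(a\rho)^{-1}$ is not in $L^2(\rho)$ at either end.

The spectral theory of scalar diffusions [12] gives the following facts.

- The equation $\mathcal A\phi=-\lambda\phi$ has solutions $\phi_\pm$, analytic in $\lambda$, with $\phi_\pm\to1$ and $a\rho\phi_\pm'\to0$ at $\pm\infty$.
- The spectrum of $-\mathcal A$ consists of simple eigenvalues $0=\lambda_0<\lambda_1<\cdots\to\infty$. They are the values of $\lambda$ for which $\phi_+$ and $\phi_-$ are proportional. In particular, each of the real orthonormal eigenfunctions $\phi_0=1,\phi_1,\dots$ is bounded.
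- The transition density with respect to $\rho$ is $\sum_ke^{-\lambda_kt}\phi_k(x)\phi_k(y)$.

We also use the interior estimate
$$|g(0)|+|g'(0)|\le C\big(\|g\|_{L^2(-1,1)}+\|Lg\|_{L^2(-1,1)}\big), \tag{2}$$
valid for any fixed second-order operator $L$ with smooth coefficients and nonvanishing leading coefficient. It gives $|\phi_k(0)|+|\phi_k'(0)|=O(\lambda_k)$.

For a polynomial $f$, put $c_k=\langle f,\phi_k\rangle$. Since $(-\lambda_k)^Nc_k=\langle\mathcal A^Nf,\phi_k\rangle$, we have $c_k=O(\lambda_k^{-N})$ for every $N$. Moreover,
$$\mathbb E[f(X_t)]=\sum_k c_k\,\phi_k(0)\,e^{-\lambda_kt}. \tag{3}$$

We first show that the exponents of this series move apart.

**Lemma 2 (Growing gaps).** *For $k\ge1$, we have $\lambda_k-\lambda_{k-1}\ge c\lambda_k^{1/4}$.*

*Proof.* Put $y=\int_0^xa^{-1/2}$ and $\psi=(\rho\sqrt a)^{1/2}\phi$. This unitary substitution turns $-\mathcal A$ into $-\partial_y^2+q$, where
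$$q=\beta^2/4+\beta_y/2,\qquad \beta=(b-a'/2)/\sqrt a .$$
The potential $q$ is a rational function of $x$, with $q\sim cx^{2(d-s)}$ and $2(d-s)\ge4$. For large $|x|$, therefore, $q_y$ has the sign of $x$, $|q_y|\ge cq^{3/4}$, and $|y|\le Cq^{1/4}$.

Let $\lambda$ be large and let $\psi_\pm$ correspond to $\phi_\pm$. Let $y_1>0$ be the point where $q=\lambda/2$. For $\psi=\psi_+$, the energy $E=\psi_y^2+(\lambda-q)\psi^2$ satisfies $E_y=-q_y\psi^2$.

On $[0,y_1]$ we have $\psi^2\le2E/\lambda$ and $\int|q_y|\,dy\le\lambda$, so $E\le e^2E(0)$ there. Hence $\int_0^{y_1}\psi^2\le C\lambda^{-3/4}E(0)$. At the right endpoint $q\psi^2\to0$, so
$$c\lambda^{3/4}\int_{y>y_1}\psi^2\le\int_{y>y_1}q_y\psi^2\le E(y_1).$$
The same argument applies on the left, and we obtain
$$\int_{\pm y>0}\psi_\pm^2\,dy\le C\lambda^{-3/4}\big(\partial_y\psi_\pm(0)^2+\lambda\psi_\pm(0)^2\big). \tag{4}$$

For large $k$ and $\lambda\in[\lambda_k/2,\lambda_k]$, define the Prüfer angle $\vartheta_\pm(\lambda)$ as a continuous argument of $\partial_y\psi_\pm(0)+i\sqrt{\lambda_k}\,\psi_\pm(0)$. The identity $(\psi_y\psi_\lambda-\psi\psi_{y\lambda})_y=\psi^2$ gives
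$$\frac{d\vartheta_\pm}{d\lambda}=\mp\frac{\sqrt{\lambda_k}\int_{\pm y>0}\psi_\pm^2\,dy}{\partial_y\psi_\pm(0)^2+\lambda_k\psi_\pm(0)^2}.$$
By (4), $\vartheta_--\vartheta_+$ is strictly increasing, at a rate at most $C\lambda_k^{-1/4}$. It lies in $\pi\mathbb Z$ at each eigenvalue, which proves the claim. ∎

Growing gaps alone do not prevent a series from being DA, as the theta series $\sum e^{-k^2t}$ shows. We combine them with the rapid decay of the coefficients.

**Lemma 3 (Self-improving decay).** *Let $0\le\lambda_0<\lambda_1<\cdots$ be any sequence with $\lambda_k-\lambda_{k-1}\ge c\lambda_k^\gamma$ for some $\gamma>0$. Let $u_k=O(\lambda_k^{-N})$ for every $N$. If $u=\sum u_ke^{-\lambda_kt}$ is DA, then $u_k=O(e^{-\varepsilon\lambda_k})$ for some $\varepsilon>0$.*

*Proof.* Note that $k=O(\lambda_k)$. Every polynomial in $u,u',\dots$ is an absolutely convergent Dirichlet series with a discrete set of nonnegative exponents, so we may compare coefficients.

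Choose a nonzero polynomial $P$ of least total degree $D$ with $P[u]:=P(u,\dots,u^{(r)})=0$. Let $P_0,\dots,P_r$ be its partial derivatives. By minimality, the series $P_j[u]$ are not all zero. Let $\mu$ be the least exponent occurring in any of them, and let $p_j$ be the coefficient of $e^{-\mu t}$ in $P_j[u]$. Then $p(\lambda)=\sum_jp_j(-\lambda)^j$ is a nonzero polynomial.

Let $\lambda_k>\mu$, and split $u=v+w$ with $v=\sum_{l<k}u_le^{-\lambda_lt}$. Taylor expansion at $u$ gives
$$P[v]=-\sum_jP_j[u]\,w^{(j)}+(\text{terms with exponents}\ge2\lambda_k).$$
So the coefficient of $e^{-(\lambda_k+\mu)t}$ in $P[v]$ is $-p(\lambda_k)u_k$. Expanding $P[v]$ directly, the same coefficient is a sum of $O(k^D)$ products of coefficients of $v$, each with a multiplier $O(\lambda_k^{rD})$. Hence there is a constant $A$ such that, for large $k$,
$$|u_k|\le\lambda_k^A\max|u_{l_1}\cdots u_{l_m}|. \tag{5}$$
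The maximum is over $m\le D$ and $k>l_1\ge\dots\ge l_m$ with $\sum_i\lambda_{l_i}=\lambda_k+\mu$. It is zero if there is no such tuple.

Every such tuple has at least two large entries:
$$\lambda_{l_1}\ge\lambda_k/D,\qquad \lambda_{l_2}\ge(\lambda_k-\lambda_{k-1})/D\ge c\lambda_k^\gamma/D .$$
Fix $N>A/\gamma$, and put $U_k=(1+\lambda_k)^N|u_k|$. Then (5) gives
$$U_k\le\delta_k\max U_{l_1}\cdots U_{l_m},\qquad\delta_k=C\lambda_k^{A-\gamma N}\to0 .$$

By hypothesis, $\sup_kU_k\le M/2$ for some $M\ge1$. Choose $k_0$ such that (5) holds and $\delta_kM^D\le M$ for $k>k_0$. Then choose $\varepsilon>0$ with $e^{\varepsilon\lambda_{k_0}}\le2$. The bound $U_k\le Me^{-\varepsilon\lambda_k}$ holds for $k\le k_0$. For $k>k_0$ it follows by induction, since $U_k\le\delta_kM^De^{-\varepsilon(\lambda_k+\mu)}$. ∎

Applying Lemmas 2 and 3 to (3) gives the reduction.

**Theorem 1.** *Assume (A1) and (A2), with (1) not pro-solvable. If $f$ is a polynomial and $\mathbb E[f(X_t)]$ is DA, then $\langle f,\phi_k\rangle\,\phi_k(x_0)=O(e^{-\varepsilon\lambda_k})$ for some $\varepsilon>0$.*

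## 4 SDEs with Differentially Transcendental Moments

It remains to show that the decay in Theorem 1 is too fast. The relevant scale turns out to be $\exp(-C\lambda_k^\theta)$, where
$$\theta=\frac12+\frac1{2(d-s)}\le\frac34 .$$

### 4.1 Nondegenerate noise

In the next two proofs, $k$ is large, $\lambda=\lambda_k$ and $\phi=\phi_k$. We put $R=C_0\lambda^{1/(2d-2s)}$, with $C_0$ fixed so large that $b^2\ge4\lambda a$ for real $|x|\ge R$. Then
$$R\sqrt\lambda+R^{d+1-2s}+\lambda R^{1-d}=O(\lambda^\theta). \tag{6}$$

**Lemma 4 (Size of eigenfunctions).** *For large $k$,*
$$\|\phi_k\|_\infty\le e^{C\lambda_k^\theta}\big(|\phi_k(0)|+|\phi_k'(0)|\big).$$

*Proof.* The vector $(\sqrt\lambda\,\phi,\phi')$ solves a linear system whose matrix has norm at most $C(\sqrt\lambda+|b|/a)$. Gronwall's inequality and (6) give the bound on $[-R,R]$.

For $x\ge R$, put $h(x)=\exp\big(2\lambda\int_R^x|b|^{-1}\big)$. Then $1\le h\le e^{C\lambda^\theta}$ and
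$$\mathcal Ah\le(4\lambda^2a/b^2-2\lambda)h\le-\lambda h .$$
Let $\tau$ be the hitting time of $R$ for the diffusion started at $x$. The process $e^{\lambda t}h(X_t)$ stopped at $\tau$ is a supermartingale, so $\mathbb E_xe^{\lambda\tau}\le h(x)$. Since $\phi$ is bounded, optional stopping and dominated convergence give $\phi(x)=\phi(R)\,\mathbb E_xe^{\lambda\tau}$. The case $x\le-R$ is the same. ∎

The next lemma says that no eigenfunction is almost orthogonal to all low-order monomials.

**Lemma 5.** *For large $k$,*
$$\eta_k:=\max_{1\le n\le d-1}|\langle x^n,\phi_k\rangle|\ge e^{-C\lambda_k^\theta}.$$

*Proof.* Write $\eta=\eta_k$. For $\operatorname{Im}z>0$, let $\mathcal C[g](z)=\int g(x)(x-z)^{-1}dx$, and put
$$S=\mathcal C[\rho\phi],\qquad U=\mathcal C[a\rho\phi],\qquad J=\mathcal C[a\rho\phi'].$$
All three densities decay rapidly; for the last one, note that $a\rho\phi'=\lambda\int_x^\infty\rho\phi$. We have $U=aS+p_a$ and $\mathcal C[b\rho\phi]=bS+p_b$, where
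$$p_b(z)=\int\frac{b(x)-b(z)}{x-z}\,\rho(x)\phi(x)\,dx$$
and $p_a$ is defined likewise. Since $\langle1,\phi\rangle=0$, these polynomials have coefficients $O(\eta)$, and $\deg p_b\le d-2$. Integration by parts gives
$$U'=bS+p_b+J,\qquad J'=-\lambda S,\qquad S=(U-p_a)/a. \tag{7}$$
We integrate this system from complex infinity to the origin.

*From infinity to radius $R$.* Use the ray $z=ve^{i\varphi}$, $v\ge R$, where $\varphi=\pi/(d+1-2s)\in(0,\pi/2]$. On this ray, $\operatorname{Re}(e^{i\varphi}b/a)\ge cv^{d-2s}$. Put $V=(a/b)\,\mathcal C[b\rho\phi]$. The functions $U$, $V$ and $J$ tend to $0$ along the ray. Hence so does the rational function
$$r=U-V=(bp_a-ap_b)/b .$$
Its numerator has coefficients $O(\eta)$, so $|r|+|r'|\le C\eta$ on the ray. System (7) becomes
$$V'=(b/a)V+J-r',\qquad J'=-\lambda\,(V/a-p_b/b).$$

Let $M(v)$ be the supremum of $|J|$ on the ray beyond radius $v$. Integrating the first equation from infinity gives $|V|\le Cv^{2s-d}(M(v)+\eta)$. The second equation then gives
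$$M(v)\le C\lambda\int_v^\infty\big(w^{-d}M(w)+\eta\,w^{-2}\big)\,dw .$$
By Gronwall's inequality and (6), $|U|+|J|\le\eta e^{C\lambda^\theta}$ at $z=Re^{i\varphi}$.

*From radius $R$ to the origin.* Follow the ray down to a fixed large radius. Then follow a fixed path to $0$ in the upper half-plane, avoiding the zeros of $a$. In the unknowns $(\sqrt\lambda\,U,J)$, system (7) has a matrix of norm at most $C(\sqrt\lambda+|b/a|)$ and a forcing term $O(\eta\lambda^C)$. By (6), the bound $|U|+|J|\le\eta e^{C\lambda^\theta}$ holds along the whole path.

As $z\to0$, the imaginary parts of $U$ and $J$ tend to $\pi(a\rho\phi)(0)$ and $\pi(a\rho\phi')(0)$. Lemma 4 now gives $1\le\|\phi\|_\infty\le\eta e^{C\lambda^\theta}$. ∎

**Theorem 2.** *Assume (A1) and (A2), and fix any $x_0\in\mathbb R$. All moments of (1) are DA if and only if (1) is pro-solvable. If (1) is not pro-solvable, at least one of $m_1,\dots,m_{d-1}$ is differentially transcendental.*

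*Proof.* Pro-solvable SDEs have DA moments by [1]. Suppose that (1) is not pro-solvable and that $m_1,\dots,m_{d-1}$ are DA. The latter property survives the translation to $x_0=0$.

Theorem 1 gives $\eta_k|\phi_k(0)|=O(e^{-\varepsilon\lambda_k})$. Since $\theta<1$, Lemma 5 implies $\sum_k\phi_k(0)^2<\infty$. For $g\in C_c^\infty(\mathbb R)$, the eigenfunction expansion converges in the graph norm of $\mathcal A$. So (2) gives
$$|g(0)|=\Big|\sum_k\langle g,\phi_k\rangle\phi_k(0)\Big|\le C\|g\|_{L^2(\rho)} .$$
This fails for sufficiently narrow bump functions. ∎

*Remark.* For an SDE as in Lemma 1, the stationary autocorrelation of a polynomial $f$ is $\sum c_k^2e^{-\lambda_kt}$. If it is DA, Lemmas 2–4 give $\sum|c_k|\,\|\phi_k\|_\infty<\infty$, so $f$ is bounded. Thus the autocorrelation is differentially transcendental for every nonconstant $f$.

### 4.2 Additive noise

For a single moment, we must exclude the possibility that $\phi_k(0)$ is tiny whenever $c_k$ is not. We show that, without symmetry, $\phi_k(0)$ is tiny only on a set of density zero. We then show that the coefficients of a nonconstant polynomial cannot concentrate on such a set.

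Let $a$ be constant, and rescale time so that $a=1$. Then
$$\theta=\frac{d+1}{2d},\qquad H=-\partial_x^2+q,\qquad q=\frac{b^2}4+\frac{b'}2,$$
and the normalized eigenfunctions of $H$ are $\psi_k=\sqrt\rho\,\phi_k$.

Put $\Phi_\pm(\lambda)=\int_0^\infty\sqrt{(\lambda-q(\pm x))_+}\,dx$. We use three classical results.

- **WKB formulas** [13, Ch. 11; 14, Ch. 3]. Let $q$ be a real polynomial of positive even degree with positive leading coefficient. Let $\psi_\pm$ be the solution of $H\psi=\lambda\psi$ that decays at $\pm\infty$. As $\lambda\to\infty$, the vector $(\psi_\pm(0),\mp\psi_\pm'(0)/\sqrt\lambda)$ is proportional to $(\sin(\Phi_\pm+\frac\pi4),\cos(\Phi_\pm+\frac\pi4))+o(1)$. Moreover, $\Phi_+(\lambda_k)+\Phi_-(\lambda_k)=\pi(k+\frac12)+o(1)$.
- **Fejér's theorem** [15, Ch. 1, Sect. 2]. If $w'(x)\to0$ monotonically for large $x$, and $x|w'(x)|\to\infty$, then $(w(k))_k$ is equidistributed modulo $1$.
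- **Fabry's gap theorem for Dirichlet series** [16]. Suppose $\mu_n/n\to\infty$ and $\inf_n(\mu_{n+1}-\mu_n)>0$. If $\sum\beta_ne^{-\mu_nw}$ has a finite abscissa of convergence, then its line of convergence is a natural boundary.

**Lemma 6 (Few nodes at the initial state).** *The differences $\lambda_{k+1}^\theta-\lambda_k^\theta$ tend to a positive limit. Let $K_0=\{k\ge1:|\phi_k(0)|\le1/\lambda_k\}$. If $b$ is not an odd function, then $K_0$ has density zero. If $b$ is odd, then $K_0$ contains only finitely many even integers.*

*Proof.* Put $h=\lambda^{-1/(2d)}$ and $Q(h,v)=h^{2d}q(v/h)$. This is a polynomial in $(h,v)$ with $Q(0,v)=cv^{2d}$. Rescaling gives
$$\Phi_\pm=h^{-(d+1)}I(\pm h),\qquad I(h)=\int_0^\infty\sqrt{(1-Q(h,v))_+}\,dv .$$
The positive zero $v_0$ of $1-Q(0,v)$ is simple. So the integral depends analytically on the coefficients of $Q(h,\cdot)$ near $h=0$, and $I(0)>0$. Thus the derivative of $\Phi_++\Phi_-$ with respect to $\lambda^\theta=h^{-(d+1)}$ tends to $2I(0)$. The first claim follows from the WKB formulas.

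Inequality (4) gives $\psi_k'(0)^2+\lambda_k\psi_k(0)^2\ge c\lambda_k^{3/4}$. If $b$ is odd and $k$ is even, then $\psi_k'(0)=0$, and the last claim follows. In general, we obtain
$$|\phi_k(0)|\ge c\lambda_k^{-1/8}\big(|\sin(\Phi_+(\lambda_k)+\tfrac\pi4)|-o(1)\big). \tag{8}$$

Suppose the even part of $b$ is nonzero, of degree $d'<d$. The odd part of $q$ then has leading term $\kappa x^{d+d'}$ with $\kappa\ne0$. Therefore
$$I(h)-I(-h)\sim-\kappa\,h^{d-d'}\int_0^{v_0}\frac{v^{d+d'}\,dv}{\sqrt{1-Q(0,v)}} .$$
Write $\frac12(\Phi_+-\Phi_-)=w(\chi)$, where $\chi=(\Phi_++\Phi_-)/\pi-\frac12$. For large $\chi$, the function $w$ is a convergent series in descending powers of $(\chi+\frac12)^{1/(d+1)}$. Its leading term is a nonzero multiple of $\chi^{(d'+1)/(d+1)}$, and this exponent lies in $(0,1)$. Since $\chi(\lambda_k)=k+o(1)$,
$$\Phi_+(\lambda_k)+\tfrac\pi4=\tfrac\pi2(k+1)+w(k)+o(1).$$
Fejér's theorem, applied to even and odd $k$ separately, shows that this sequence is equidistributed modulo $\pi$. By (8), its sine tends to zero along $K_0$. Hence $K_0$ has density zero. ∎

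**Lemma 7 (Polynomials are not spectrally sparse).** *Let $f$ be a polynomial, and let $\varepsilon>0$. If $c_k=O(e^{-\varepsilon\lambda_k})$ outside a set $K$ of density zero, then $f$ is constant.*

*Proof.* We compare the resolvents of $H$ on two lines through the origin. Put $\delta=2\pi/(d+1)\le\pi/2$ and $\omega=e^{i\delta}$. The function $\sqrt\rho\propto\exp(\frac12\int_0^xb)$ is entire. Since $\omega^{d+1}=1$, it is $O(e^{-c|x|^{d+1}})$ on both $\mathbb R$ and $\omega\mathbb R$. Put $F=f\sqrt\rho$, so that $H^jF=\sqrt\rho\,(-\mathcal A)^jf$.

*Step 1: growth of $H^jF$.* Fix $j\ge1$, and let $r=j^{1/(d+1)}$. Write $\|p\|_r=\max_{|x|\le r}|p(x)|$, the maximum being over a complex disc. The polynomials $\mathcal A^if$ with $i\le j$ have degree at most $Cj$. For a polynomial $p$ of such degree, Bernstein's inequality gives
$$\|\mathcal Ap\|_r\le C(j^2r^{-2}+jr^{d-1})\|p\|_r\le Cj^{1/\theta}\|p\|_r .$$
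Hence $\|\mathcal A^jf\|_r\le C^jj^{j/\theta}$. For $|x|=rv$ with $v\ge1$, we have $|p(x)|\le v^{Cj}\|p\|_r$ and $|x|^{d+1}=jv^{d+1}$. So half of the exponential decay of $\sqrt\rho$ absorbs $v^{Cj}$, at the cost of a factor $C^j$. On both lines, therefore,
$$\|H^jF\|_{L^2}\le C^jj^{j/\theta}. \tag{9}$$

*Step 2: the two resolvents nearly agree.* Under $x=\omega y$, the operator $H$ becomes $\omega^{-2}(-\partial_y^2+\tilde q)$, where $\tilde q(y)=\omega^2q(\omega y)$ has the same leading term as $q$. For each $\kappa>0$ we have $|\operatorname{Im}\tilde q|\le\kappa\operatorname{Re}\tilde q+C_\kappa$. Thus $-\partial_y^2+\tilde q$ is m-sectorial, with numerical range in $\{|\operatorname{Im}z|\le\kappa\operatorname{Re}z+C_\kappa\}$ [17, Ch. VI].

Consequently, for large $r_0$, the resolvent $(H-z)^{-1}$ on $\omega\mathbb R$ is holomorphic and bounded on
$$\Sigma=\{|z|\ge r_0,\ -\tfrac32\delta\le\arg z\le2\pi-\tfrac52\delta\}.$$
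This sector has opening $2\pi-\delta=\pi/\theta$, and the positive real direction is interior to it. Take $r_0$ midway between two consecutive eigenvalues.

Let $\ell$ be either $g\mapsto g(0)$ or $g\mapsto\partial_xg(0)$, where $\partial_x=\omega^{-1}\partial_y$ on $\omega\mathbb R$. Let $G(z)$ and $\tilde G(z)$ be the values of $\ell((H-z)^{-1}F)$ on $\mathbb R$ and on $\omega\mathbb R$, respectively. Then
$$G(z)=\sum_k\frac{\beta_k}{\lambda_k-z},\qquad\beta_k=c_k\,\ell(\psi_k).$$
On each line,
$$(H-z)^{-1}F=-\sum_{i<j}z^{-i-1}H^iF+z^{-j}(H-z)^{-1}H^jF .$$
The finite sum is the same entire function of $x$ on both lines, so it cancels in $G-\tilde G$.

Let $z\in\Sigma$ be at distance at least $1$ from all $\lambda_k$. Then (2) and (9) give $|G-\tilde G|\le|z|^{1-j}C^jj^{j/\theta}$. Taking $j$ close to a small multiple of $|z|^\theta$ yields
$$|G(z)-\tilde G(z)|\le Ce^{-c_1|z|^\theta} \tag{10}$$
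for some $c_1>0$.

*Step 3: analytic continuation.* Put $\xi=e^{-i\theta(\pi-2\delta)}$. The map $z\mapsto\xi z^\theta$ sends $\Sigma$ into the closed right half-plane, and its boundary rays into the imaginary axis. Also $\operatorname{Re}\xi>0$. By (10),
$$B(\tau)=\frac1{2\pi i}\int_{\partial\Sigma}\big(G(z)-\tilde G(z)\big)\,e^{-\tau\xi z^\theta}dz$$
is holomorphic in the whole strip $|\operatorname{Im}\tau|<c_1$.

For $\tau>0$, close the contour along the arcs $|z|=(\lambda_k+\lambda_{k+1})/2$, on which (10) holds by Lemma 2. The residue theorem gives
$$B(\tau)=-\sum_{\lambda_k>r_0}\beta_ke^{-\tau\xi\lambda_k^\theta}.$$
Since $\theta<1$, the terms with $k\notin K$ sum to an entire function. So the series
$$\sum_{k\in K}\beta_ke^{-w\lambda_k^\theta},$$
which converges for $\operatorname{Re}w\ge0$, continues analytically to the strip $\{\xi\tau:|\operatorname{Im}\tau|<c_1\}$.

This strip crosses every vertical line, and its intersection with any half-plane is connected. Hence no line of convergence of the series can be a natural boundary. If $K$ is infinite, its exponents satisfy the hypotheses of Fabry's theorem, by Lemma 6 and the density assumption. In all cases, the series therefore converges for every $w$.

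Thus $\beta_k=O(e^{-M\lambda_k^\theta})$ for every $M$, both on and off $K$, and for both choices of $\ell$. Lemma 4 gives $\sum_k|c_k|\,\|\phi_k\|_\infty<\infty$. So $f$ is bounded, and hence constant. ∎

**Theorem 3.** *Let (1) have constant nonzero noise and a drift of degree at least $2$, and assume (A2). For any $x_0\in\mathbb R$ and any nonconstant real polynomial $f$, the following are equivalent:*

1. *$\mathbb E[f(X_t)]$ is DA.*
2. *$\mathbb E[f(X_t)]$ is constant in $t$.*
3. *Both $b(x_0+x)$ and $f(x_0+x)-f(x_0)$ are odd functions of $x$.*

*Proof.* Take $x_0=0$. Under condition 3, the law of $X_t$ is symmetric, which gives condition 2 and hence condition 1.

Assume condition 1. By Theorem 1, $c_k=O(e^{-\varepsilon\lambda_k})$ outside $K_0$, for some $\varepsilon>0$. If $b$ were not odd, Lemmas 6 and 7 would make $f$ constant. So $b$ is odd, and $\phi_k$ has the parity of $k$.

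The even part of $f$ has coefficients $c_k$ for even $k$ and $0$ for odd $k$. By Lemma 6, these are all $O(e^{-\varepsilon\lambda_k})$. Lemma 7 shows that the even part is constant, which gives condition 3. ∎

## 5 Case Studies

**Double-well potential.** Let $b=\alpha x-x^3$, with $\alpha\in\mathbb R$ and constant $\sigma\ne0$. The coefficient of $x^2$ in $b(x_0+x)$ is $-3x_0$. By Theorem 3, each $m_n$ with $n\ge1$ is differentially transcendental, unless $x_0=0$ and $n$ is odd, in which case $m_n\equiv0$.

Apart from these zero moments, no finite rational ODE system reproduces any $m_n$ on any time interval. This holds even if the system has auxiliary variables and is tailored to one choice of $\alpha$, $\sigma$ and $x_0$.

**State-dependent noise.** Consider $dX_t=-X_t^3\,dt+dW_t^{(1)}+X_t\,dW_t^{(2)}$, for which $d=3$ and $s=1$. By Theorem 2, the mean and the variance are never both DA, whatever $x_0$ is. For $x_0=0$ the mean vanishes, so the variance is differentially transcendental.

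**Outside the hypotheses.** Each of the following systems has only DA moments, although it is not pro-solvable.

- *No noise.* For $dX_t=-X_t^3\,dt$, we have $m_n=x_0^n(1+2x_0^2t)^{-n/2}$.
- *A random initial state.* Start the noisy double-well model from the density $\rho(1+\varepsilon\phi_1)$, which is positive for small $\varepsilon$. Then $\mathbb E[f(X_t)]=c_0+\varepsilon c_1e^{-\lambda_1t}$.
- *Dimension two.* Start $dX_t=dW^{(1)}_t$, $dY_t=X_tY_t\,dt+dW_t^{(2)}$ at the origin. Given $X$, the variable $Y_t$ is centred Gaussian with variance $\int_0^t\exp(2\int_r^tX)\,dr$. So each mixed moment is the integral, over a simplex $0<r_1<\dots<r_j<t$, of a polynomial times the exponential of a polynomial. Such integrals satisfy linear ODEs with polynomial coefficients [18].

## 6 Conclusion

For scalar polynomial SDEs with nondegenerate noise, finite moments and a deterministic initial state, allowing arbitrary differentially algebraic formulas adds no moment-solvable SDE to the pro-solvable class. With additive noise and nonlinear drift, the obstruction applies to every polynomial expectation that actually varies in time.

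**Limitations.** Differential transcendence does not exclude infinite series such as (3), general parameter integrals, or formulas involving the Gamma function. For state-dependent noise, we prove that one of the first $d-1$ moments is differentially transcendental, but we do not classify the individual moments.

**Future work.** Noise that vanishes at a point, as in the stochastic logistic equation, can produce continuous spectrum, to which Lemma 3 does not apply. In higher dimensions, the last example shows that a classification must include systems that are not pro-solvable.

## References

1. Feng, S., An, J., Zhan, N., Xu, F.: Exact moment estimation of stochastic differential dynamics. arXiv:2603.02696 (2026)
2. Cuchiero, C., Keller-Ressel, M., Teichmann, J.: Polynomial processes and their applications to mathematical finance. Finance Stoch. 16 (2012)
3. Filipović, D., Larsson, M.: Polynomial diffusions and applications in finance. Finance Stoch. 20 (2016)
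4. Kuehn, C.: Moment closure: a brief review. In: Control of Self-Organizing Nonlinear Systems. Springer (2016)
5. Hazewinkel, M., Marcus, S.I., Sussmann, H.J.: Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. Systems Control Lett. 3 (1983)
6. Gerhold, S.: Can there be an explicit formula for implied volatility? arXiv:1211.4978 (2012)
7. Rubel, L.A.: A survey of transcendentally transcendental functions. Amer. Math. Monthly 96 (1989)
8. Adamczewski, B., Dreyfus, T., Hardouin, C.: Hypertranscendence and linear difference equations. J. Amer. Math. Soc. 34 (2021)
9. Ostrowski, A.: Über Dirichletsche Reihen und algebraische Differentialgleichungen. Math. Z. 8 (1920)
10. Lipshitz, L., Rubel, L.A.: A gap theorem for power series solutions of algebraic differential equations. Amer. J. Math. 108 (1986)
11. Sibuya, Y.: Global Theory of a Second Order Linear Ordinary Differential Equation with a Polynomial Coefficient. North-Holland (1975)
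12. McKean, H.P.: Elementary solutions for certain parabolic partial differential equations. Trans. Amer. Math. Soc. 82 (1956)
13. Olver, F.W.J.: Asymptotics and Special Functions. Academic Press (1974)
14. Fedoryuk, M.V.: Asymptotic Analysis: Linear Ordinary Differential Equations. Springer (1993)
15. Kuipers, L., Niederreiter, H.: Uniform Distribution of Sequences. Wiley (1974)
16. Levinson, N.: Gap and Density Theorems. AMS Colloquium Publications 26 (1940)
17. Kato, T.: Perturbation Theory for Linear Operators. Springer (1966)
18. Zeilberger, D.: A holonomic systems approach to special functions identities. J. Comput. Appl. Math. 32 (1990)
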